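# ITERATIVE SCHEMES FOR NONCONVEX OPTIMIZATION OVER EQUILIBRIUM AND FIXED POINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\neq\emptyset$ be the set of common solutions of a monotone equilibrium problem and a fixed point problem for a nonexpansive mapping, on a bounded closed convex subset of a Hilbert space. We seek stationary points on $\Omega$ of a function $g$ with Lipschitz gradient, assuming neither convexity of $g$ nor an error bound for $\Omega$. For the hybrid steepest descent scheme of He and Gu with vanishing nonsummable steps, there is a sharp dimension threshold. In a finite-dimensional space, all cluster points are stationary if $\dim\Omega\le3$ and $g\in C^3$. In $\mathbf R^4$ this can fail for a quadratic $g$, for every admissible choice of parameters. In infinite dimensions, with constant relaxation and small, slowly decreasing steps, it can happen that no iterate is nearly stationary. We then give a scheme for arbitrary Hilbert spaces. It reduces the fixed point residuals and the stationarity gap to $\varepsilon$ with $O(\varepsilon^{-2})$ gradients and $O(\varepsilon^{-5})$ evaluations of the mapping and the resolvent.

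*2020 Mathematics Subject Classification.* 47H09; 47J25; 90C26.

*Key words and phrases.* Hybrid steepest descent; Nonconvex optimization; Fixed point problem; Equilibrium problem.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is a bounded closed convex set of diameter $D>0$. The mapping $T\colon K\to K$ is nonexpansive, with fixed point set $F(T)$. The bifunction $F\colon K\times K\to\mathbf R$ satisfies conditions (A1)–(A4) of Section 2, $T_r$ is its resolvent, and
$$EP(F)=\{x\in K: F(x,y)\ge0\ \ \forall y\in K\}.$$
We assume that $\Omega=F(T)\cap EP(F)$ is nonempty. For $G\colon H\to H$ and a closed convex set $C$, put
$$VI(G,C)=\{x\in C:\langle Gx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Yamada [20] solved $VI(G,F(T))$, for a strongly monotone Lipschitzian $G$, by the hybrid steepest descent method
$$x_{n+1}=Tx_n-\lambda_nG(Tx_n).$$
He and Gu [11] added a resolvent step and a Mann step, and required only that $G$ be Lipschitzian. Assuming $\sum\lambda_n<\infty$, they proved weak convergence to a point of $\Omega$. With summable steps $G$ acts as an error term, and the limit need not belong to $VI(G,\Omega)$. This leaves the question whether the variational inequality itself can be solved without monotonicity.

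We measure stationarity by the gap
$$\Delta(x)=\sup_{y\in\Omega}\langle Gx,x-y\rangle .$$
Thus $x\in VI(G,\Omega)$ if and only if $x\in\Omega$ and $\Delta(x)\le0$. Some structure on $G$ is needed. If $\Omega=K$ is not compact, there is a Lipschitzian $f\colon K\to K$ with $\inf\|x-fx\|>0$ [15], and $G=I-fP_K$ gives $\inf_K\Delta>0$. From now on we therefore assume that
$$G=\nabla g\ \text{ is $L$-Lipschitzian on }H,$$
where $g$ need not be convex. We fix $M>0$ with $M\ge LD$ and $\|Gx\|\le M$ on $K$.

Ogura and Yamada [16] treated convex $g$ in finite dimensions, and recent work such as [4, 8] keeps the upper level convex or monotone. Iiduka [12] allowed a nonmonotone operator, under hypotheses on the generated sequence. Samadi and Yousefian [18] obtained rates for nonconvex $g$ over the solutions of a monotone variational inequality, assuming an error bound (weak sharpness). Jiang et al. [13] bounded $\Delta$ without an error bound, but only when $\Omega$ is the set of minimizers of a given smooth convex function.

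We assume no error bound and no potential for $T$ or $F$. The first scheme is Algorithm 1.2 of [11] with nonsummable steps.

**Algorithm 1.1.** Take $x_1\in H$ and set
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)\bigl(Tu_n-\lambda_nG(Tu_n)\bigr),\tag{1.1}$$
where

(C1) $0<\inf\alpha_n\le\sup\alpha_n<1$;

(C2) $\inf r_n>0$;

(C3) $\lambda_n\ge0$, $\lambda_n\to0$, $\sum\lambda_n=\infty$.

The second scheme freezes the gradient over a block of steps and averages.

**Algorithm 1.2.** Fix $r>0$ and $\varepsilon\in(0,1]$. Put $\lambda=\varepsilon^2D/(24M)$ and $m=\lceil48\varepsilon^{-3}\rceil$. For $x\in K$ and $v\in H$ define
$$z_0=x,\qquad z_{j+1}=TT_r(z_j-\lambda v),\qquad s(x,v)=\frac1m\sum_{j=0}^{m-1}z_j.\tag{1.2}$$
Take $x_0\in K$ and $x_1=s(x_0,0)$. For $n\ge1$ compute $y_n=s(x_n,Gx_n)$. If $\langle Gx_n,x_n-y_n\rangle\le\varepsilon MD/2$, return $x_n$. Otherwise set
$$x_{n+1}=\left(1-\tfrac\varepsilon2\right)x_n+\tfrac\varepsilon2y_n .$$

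Theorems 3.1 and 3.2 show that, for $g\in C^3$ on $\mathbf R^d$, Algorithm 1.1 always has only stationary cluster points if and only if $d\le3$. Theorem 3.3 shows that in infinite dimensions, for constant $\alpha_n$ and small, slowly decreasing steps, its gap can stay at least $1$ forever. Theorem 3.4 gives a dimension-free polynomial bound for Algorithm 1.2, in terms of the gap and the residuals. We know of no earlier bound of this kind for a general nonexpansive mapping without an error bound.

*Remark 1.1.* Several ideas come from elsewhere. Comparison with a flow, combined with a Sard condition, is the method of Benaïm [2]. Lemma 2.6 is essentially the planar case of a theorem of Bates [1], and Lemma 2.7 adapts Whitney's example [19]. Critical values of distance functions show a similar change between dimensions three and four [9]. Ríos-Zertuche [17] used a fractal critical set to produce oscillating subgradient sequences for a nonsmooth objective. The outer step of Algorithm 1.2 is the nonconvex Frank–Wolfe step [14], also used in [13]. The stability of approximate fixed points under convex combinations is studied by Bruck [6].

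## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$, $N_C$ for its normal cone, $d_H$ for the Hausdorff distance, and $\rightharpoonup$ for weak convergence. The conditions on $F$, for all $x,y,z\in K$, are:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([3, 7]; [11, Lemma 2.5]). *For $r>0$ and $x\in H$ there is a unique $u=T_rx\in K$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in K$. The set $F(T_r)=EP(F)$ is closed and convex, and*
$$\|T_rx-T_ry\|^2\le\|x-y\|^2-\|(x-T_rx)-(y-T_ry)\|^2 .$$
*If $\inf r_n>0$, $x_n-T_{r_n}x_n\to0$ and $x_n\rightharpoonup z$, then $z\in EP(F)$.*

**Lemma 2.2.** *Let $C\subset K$ be closed and convex, and let $x\in C$. There is a unique Lipschitz curve $z(t)=\Phi^C_tx$ in $C$, $t\ge0$, with $z(0)=x$ and $\nu:=-\dot z-Gz\in N_C(z)$ almost everywhere. It satisfies $\|\dot z\|,\|\nu\|\le M$. For $t>0$ we have $g(\Phi^C_tx)\le g(x)$, strictly unless $x\in VI(G,C)$. Moreover, $\Phi^C_tx$ is jointly continuous in $(t,x,C)$.*

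*Proof.* Existence and uniqueness of a locally Lipschitz solution hold for Lipschitz perturbations of maximal monotone operators [5, Chapter III]. The function $s\mapsto\langle\nu(t),z(s)\rangle$ is maximal at $s=t$, so $\langle\nu,\dot z\rangle=0$ almost everywhere. This gives the two bounds and $\frac d{dt}g(z)=-\|\dot z\|^2$. For trajectories $z,z'$ on $C,C'$,
$$\tfrac d{dt}\|z-z'\|^2\le2L\|z-z'\|^2+4M\,d_H(C,C'),$$
and continuity follows from Gronwall's inequality. □

Put $\tau_n=(1-\alpha_n)\lambda_n$ and $t_n=\sum_{k<n}\tau_k$, so that $t_n\to\infty$. We call $\{x_n\}_{n\ge N}$ an *$\eta$-orbit on $C$* if, for all $n\ge N$, the numbers $\tau_n$, $d(x_n,C)$ and $\|x_{n+1}-x_n\|$ are at most $\eta$, and
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2\tau_n\langle Gx_n,x_n-y\rangle+\eta\tau_n\qquad\forall y\in C.\tag{2.1}$$

**Lemma 2.3.** *Fix $K$, $G$, $x_1$ and the parameters of Algorithm 1.1. There is $c_0>0$, independent of $T$ and $F$, with the following property. Suppose that $\theta,b>0$ and*
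$$b_n:=\|x_n-u_n\|+\|u_n-Tu_n\|\ge b\quad\text{whenever } d(x_n,\Omega)\ge\theta.\tag{2.2}$$
*Then $\{x_n\}_{n\ge N}$ is a $c_0\theta$-orbit on $\Omega$, where $N$ depends only on $\theta$, $b$ and the fixed data. If $\dim H<\infty$, such a $b$ exists for every $\theta>0$.*

*Proof.* Below, $a$ and $c$ are positive constants depending only on the fixed data. Each $x_{n+1}$ is a convex combination of $x_n$ and a point of a fixed bounded set, so $\|x_n\|\le c$.

Put $w_n=\alpha_nx_n+(1-\alpha_n)Tu_n$ and $d_n=d(x_n,\Omega)$. For $y\in\Omega$, Lemma 2.1 gives
$$\begin{aligned}\|w_n-y\|^2&\le\|x_n-y\|^2-(1-\alpha_n)\|x_n-u_n\|^2-\alpha_n(1-\alpha_n)\|x_n-Tu_n\|^2\\&\le\|x_n-y\|^2-ab_n^2 .\end{aligned}$$
Since $x_{n+1}=w_n-\tau_nG(Tu_n)$, we get $d_{n+1}^2\le d_n^2-ab_n^2+c\lambda_n$.

From some index on, $c\lambda_n\le\min\{ab^2/2,\theta^2\}$ and $\lambda_n\le\theta$. Then $d_n^2$ falls by at least $ab^2/2$ when $d_n\ge\theta$, and rises by at most $\theta^2$ otherwise. Hence $d_n\le2\theta$ for $n\ge N$, with $N$ as stated.

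The mapping $TT_{r_n}$ is nonexpansive and fixes $\Omega$, so $\|x_n-Tu_n\|\le2d_n$. For $n\ge N$ it follows that $\|x_{n+1}-x_n\|\le c\theta$. Expanding $\|w_n-\tau_nG(Tu_n)-y\|^2$ gives (2.1) with $\eta=c\theta$.

Finally, suppose $\dim H<\infty$ and no $b$ exists. Along some sequence of indices, $d_n\ge\theta$, $b_n\to0$ and $x_n\to z$. Lemma 2.1 and continuity of $T$ give $z\in\Omega$, a contradiction. □

**Lemma 2.4.** *Let $C\subset K$ be closed and convex, and let $\{x_n\}_{n\ge N}$ be an $\eta$-orbit on $C$ with $\eta\le1$. If $N\le n\le m$ and $t_m-t_n\le3$, then*
$$\|x_m-\Phi^C_{t_m-t_n}P_Cx_n\|\le c\sqrt\eta,$$
*where $c$ depends only on $K$ and $G$.*

*Proof.* Put $z(t)=\Phi^C_{t-t_n}P_Cx_n$ and $e_k=\|x_k-z(t_k)\|$. Since $d(x_{k+1},C)\le\eta$, we have $\langle\nu,x_{k+1}-z\rangle\le M\eta$. Hence, almost everywhere on $[t_k,t_{k+1}]$,
$$\tfrac d{dt}\|x_{k+1}-z\|^2=2\langle Gz+\nu,x_{k+1}-z\rangle\le2\langle Gz(t_k),x_k-z(t_k)\rangle+c\eta .$$
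Integrate and add (2.1) with $y=z(t_k)$. This gives $e_{k+1}^2\le(1+2L\tau_k)e_k^2+c\eta\tau_k$. Since $e_n\le\eta$, the assertion follows. □

A continuous function $V\colon H\to\mathbf R$ is a *barrier for $C$* if $V(\Phi_t^Cx)<0$ whenever $x\in C$, $V(x)\le0$ and $t>0$.

**Lemma 2.5.** *Let $\dim H<\infty$, and let $s$ range over a compact interval. Suppose that the nonempty closed convex sets $C_s\subset K$ depend continuously on $s$, that $V_s$ is a barrier for $C_s$, and that $V_s(x)$ is jointly continuous. For each $\theta>0$, the following holds for all sufficiently small $\eta>0$ and all $s$. Every $\eta$-orbit $\{x_n\}_{n\ge N}$ on $C_s$ with $V_s(x_N)\le\eta$ satisfies*
$$V_s(x_n)\le\theta\quad(n\ge N),\qquad V_s(x_n)\le0\quad(t_n\ge t_N+1).$$

*Proof.* We claim that, for small $\eta$ and $m\ge n$, the inequality $V_s(x_n)\le\eta$ implies
$$V_s(x_m)\le\theta\ \text{ if } t_m-t_n\le1,\qquad V_s(x_m)\le0\ \text{ if } 1\le t_m-t_n\le3 .$$
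Otherwise let $\eta\to0$ along counterexamples. Compactness and Lemmas 2.2 and 2.4 yield $s$, $t$ and $x\in C_s$ with $V_s(x)\le0$, such that either $V_s(\Phi^{C_s}_tx)\ge\theta$, or $t\ge1$ and $V_s(\Phi^{C_s}_tx)\ge0$. Both contradict the barrier property.

This proves the lemma for $t_m-t_N\le3$. For larger $m$, choose $n$ with $1\le t_m-t_n\le2$ and use induction. □

**Lemma 2.6** (cf. [1]). *If $E\subset\mathbf R^2$ and $h\colon E\to\mathbf R$ satisfies $|h(x)-h(y)|\le A|x-y|^2$, then $h(E)$ has measure zero.*

*Proof.* We may assume that $E$ lies in the unit square. Fix $m\ge2$, and call a square *full* if each of its $m^2$ equal subsquares meets $E$. In a full square of side $s$, any two points of $E$ are joined by a chain in $E$ of at most $2m$ steps, each of length at most $\sqrt5s/m$. So $h$ oscillates there by at most $10As^2/m$.

Start from the unit square. Keep a square if it is full. Otherwise subdivide it, discard a subsquare that misses $E$, and repeat with the others. The kept squares do not overlap, and the squares still undecided after $k$ rounds have total area at most $(1-m^{-2})^k$. Thus the outer measure of $h(E)$ is at most $10A/m+2A(1-m^{-2})^k$. Let $k\to\infty$ and then $m\to\infty$. □

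Fix a smooth nondecreasing $\chi\colon\mathbf R\to[0,1]$ with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Let $e_1=(1,0,0)$.

**Lemma 2.7** (cf. [19]). *There is $f\in C^2(\mathbf R^3)$ such that $f(\xi)=\chi(\xi_1)$ outside $Q=[0,1]\times[1,2]\times[0,1]$, and $\nabla f=0$ on a compact connected set $\Gamma\subset\{|\xi|\le3\}$ containing $0$ and $e_1$.*

*Proof.* Regard $\chi$ as a function on $\mathbf R^3$. Let $a,b$ be the centres of the faces $\xi_1=0$ and $\xi_1=1$ of $Q$. Choose homotheties $S_1,\dots,S_8$ of ratio $2/5$ mapping $Q$ onto disjoint cubes $Q_i\subset\operatorname{int}Q$.

The open set $\operatorname{int}Q\setminus\bigcup Q_i$ is connected, and remains so after finitely many segments are removed. Hence there are disjoint polygonal arcs $J_0,\dots,J_8$, lying in this set except for their ends, which join $a$ to $S_1a$, $S_ib$ to $S_{i+1}a$ $(1\le i\le7)$, and $S_8b$ to $b$, respectively.

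Take a smooth $h$ equal to $\chi$ near $\mathbf R^3\setminus\operatorname{int}Q$, to $(i-1+\chi\circ S_i^{-1})/8$ near $Q_i$, and to $i/8$ near $J_i$. This is possible because these closed sets meet only at ends of arcs, near which the prescriptions agree. For a word $w=i_1\dots i_k$, possibly empty, put $S_w=S_{i_1}\cdots S_{i_k}$. Define
$$f=\chi+\sum_w8^{-|w|}(h-\chi)\circ S_w^{-1}.$$
Terms with equal $|w|$ have disjoint supports, and $(5/2)^2<8$. So the series converges in $C^2$, and $f-\chi$ has compact support in $\operatorname{int}Q$. We have $f=i/8$ near $J_i$ and $f=(i-1+f\circ S_i^{-1})/8$ near $Q_i$. By induction, $\nabla f=0$ on every arc $S_wJ_i$.

Let $\Gamma_0=Q$ and $\Gamma_{k+1}=\bigcup J_i\cup\bigcup S_i\Gamma_k$. These sets decrease, are compact and connected, and contain $a$ and $b$. Their intersection is connected and lies in the closure of the union of the arcs. Adding the segments $[0,a]$ and $[b,e_1]$ gives $\Gamma$. □

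## 3. Main results

We begin with the positive results for Algorithm 1.1.

**Theorem 3.1.** *Under the assumptions of Section 1, let $\dim H<\infty$ and let $\{x_n\}$ be generated by Algorithm 1.1.*

(i) *We have $d(x_n,\Omega)\to0$, and at least one cluster point belongs to $VI(G,\Omega)$.*

(ii) *Suppose that $\dim\Omega\le2$, or that $\dim\Omega=3$ and $g\in C^3$. Then $g(x_n)$ converges and every cluster point belongs to $VI(G,\Omega)$.*

(iii) *For almost every $v\in H$, every sequence generated with $G+v$ in place of $G$ converges to a point of $VI(G+v,\Omega)$.*

*Proof.* Put $S=VI(G,\Omega)$, and let $\omega$ be the set of cluster points of $\{x_n\}$.

First, by Lemma 2.3, for each $\eta>0$ some tail of $\{x_n\}$ is an $\eta$-orbit on $\Omega$. Thus $d(x_n,\Omega)\to0$, $x_{n+1}-x_n\to0$, and $\omega$ is a nonempty compact subset of $\Omega$. Lemmas 2.2 and 2.4 give $\Phi^\Omega_1\omega\subset\omega$. By Lemma 2.2, every minimizer of $g$ on $\omega$ lies in $S$. This proves (i).

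Second, suppose that $g(S)$ has measure zero. If $g(x_n)$ diverges, choose $\ell\notin g(S)$ with $\liminf g(x_n)<\ell<\limsup g(x_n)$. By Lemma 2.2, $g-\ell$ is a barrier for $\Omega$. Apply Lemma 2.5 from a late index at which $g(x_N)<\ell$. It gives $g(x_n)\le\ell$ for all large $n$, a contradiction. So $g$ is constant on $\omega$, and the first step gives $\omega\subset S$.

Third, we show that $g(S)$ has measure zero under the hypotheses of (ii). Restrict $g$ to the affine hull of $\Omega$, which does not change $S$. For $x,y\in S$ we have $g(y)\ge g(x)-\frac L2\|x-y\|^2$, and by symmetry
$$|g(x)-g(y)|\le\tfrac L2\|x-y\|^2.\tag{3.1}$$
If $\dim\Omega\le2$, Lemma 2.6 applies directly.

Let $\dim\Omega=3$. By Sard's theorem for $C^3$ functions on $\mathbf R^3$, the values of $g$ at zeros of $\nabla g$ form a null set. Let $p\in S$ with $\nabla g(p)\ne0$. For $x,y\in S$ within distance $\varrho$ of $p$, (3.1) gives
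$$|\langle\nabla g(p),x-y\rangle|\le|g(x)-g(y)|+L\varrho\|x-y\|\le2L\varrho\|x-y\| .$$
For small $\varrho$, the orthogonal projection $\pi$ onto the plane $\nabla g(p)^\perp$ therefore satisfies $\|x-y\|\le2\|\pi x-\pi y\|$ on this part of $S$. By (3.1), Lemma 2.6 applies to $g\circ\pi^{-1}$. Countably many such parts cover $S\cap\{\nabla g\neq0\}$, and (ii) follows.

Fourth, put $\Theta(y)=G(P_\Omega y)+y-P_\Omega y$. This mapping is Lipschitzian, $\Theta-I$ is bounded, and $VI(G+v,\Omega)=P_\Omega\Theta^{-1}(-v)$. By the area formula, almost every fibre of $\Theta$ meets each ball in a finite set. The fibres are bounded, so $VI(G+v,\Omega)$ is finite for almost every $v$. For such $v$, the second step shows that $\omega$ is a subset of this finite set. Since $x_{n+1}-x_n\to0$, it is a single point. □

The dimension in (ii) cannot be raised, whatever parameters are used.

**Theorem 3.2.** *Let $H=\mathbf R^3\times\mathbf R$, $g(\xi,\zeta)=\zeta-\frac12|\xi|^2$, $F=0$ and $x_1=0$. There are a closed ball $K$ and a compact convex set $\Omega\subset K$ with the following property. For all parameters satisfying* (C1)–(C3)*, there is a firmly nonexpansive $T\colon K\to K$ with $F(T)=\Omega$ for which the sequence of Algorithm 1.1 has an arc of cluster points outside $VI(G,\Omega)$, and $g(x_n)$ diverges.*

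*Proof.* We construct convex sets that shrink to $\Omega$ and have shallow grooves in their boundaries. Filling a groove from one end pushes the iterates to its other end. In this way they climb from $0$ to $e_1$ along $\Gamma$ and descend along the segment $[0,e_1]$, infinitely often.

*First, we define the grooves.* Let $I\subset\mathbf R^3$ be a point or a segment parallel to a coordinate axis. Put
$$\beta_{I,\varrho}(\xi)=\bigl(1-d(\xi,I)^2/\varrho^2\bigr)_+^2,\qquad\text{so that}\qquad\nabla\beta_{I,\varrho}=-4\varrho^{-2}\sqrt{\beta_{I,\varrho}}\,(\xi-P_I\xi).$$
This gradient is bounded by $4/\varrho$ and is $8\varrho^{-2}$-Lipschitzian. Its norm equals $4\varrho^{-1}\sqrt\beta\,(1-\sqrt\beta)^{1/2}$, which is at least $1/(2\varrho)$ where $1/8\le\beta\le7/8$.

If two such sets share a point $v$, the corresponding gradients have nonnegative inner product. Indeed, each coordinate of $\xi-P_I\xi$ is zero or has the sign of that coordinate of $\xi-v$.

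Take $f$ and $\Gamma$ from Lemma 2.7. In stage $j=1,2,\dots$, put $\varrho=\varrho_j=2^{-j-1}$ and choose a path $v_0,\dots,v_m$ as follows.

- If $j$ is odd, take a self-avoiding path from $0$ to $e_1$ along edges of those closed cubes of the lattice $2\varrho\mathbf Z^3$ which meet $\Gamma$. It exists because $\Gamma$ is connected.
- If $j$ is even, take $m=1$, $v_0=e_1$ and $v_1=0$.

Write $I_i=[v_{i-1},v_i]$ and $\beta_I=\beta_{I,\varrho}$. During the stage, a function $\Psi$ is deformed continuously by four moves.

(a) $\Psi=4\beta_{v_0}+a\sum_i\beta_{I_i}$, where $a$ increases from $0$ to $1$.

(b) The coefficient of $\beta_{v_0}$ decreases from $4$ to $0$.

(c) For $i=1,\dots,m$ in turn, $I_i$ is shortened to the point $v_i$. If $i<m$, the coefficient of the resulting term $\beta_{v_i}$ then decreases from $1$ to $0$.

(d) $\Psi=\beta_{v_m,\varrho'}$, where $\varrho'$ decreases from $\varrho$ to $\varrho/2$.

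Put $\ell=3$ and $h=(4-3a)\varrho^2$ in (a). Put $\ell=3/4$ and $h=\varrho^2$ in (b)–(d).

Nonconsecutive members of the list $\{v_0\},I_1,\dots,I_m$ are at distance at least $2\varrho$. So at most two terms of $\Psi$ are nonzero at any point, and their sets meet. Hence $\nabla\Psi$ is bounded by $20/\varrho$ and is $40\varrho^{-2}$-Lipschitzian. Moreover,
$$|\nabla\Psi|\ge\frac1{2\varrho}\quad\text{where } |\Psi-\ell|\le\frac18.\tag{3.2}$$
To see this, it suffices to find a bump with coefficient at least $1$ and value in $[1/8,7/8]$. In (a), $\beta_{v_0}$ is one, because $0\le\sum\beta_{I_i}\le2$. In (b)–(d), a fading vertex bump is dominated by the bump of the next segment. So the largest bump with coefficient $1$ lies between $\Psi/5$ and $\Psi$, as required.

*Second, we define the convex sets.* Fix a small $\kappa>0$, in particular such that $\kappa f$, its gradient and its Hessian have norm at most $1/2$. Put
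$$\varphi_\infty=\tfrac12|\xi|^2+\kappa f,\qquad\varphi=\varphi_\infty-\frac{\varrho^2}{100}\Psi-h,\qquad C=\{(\xi,\zeta):\varphi(\xi)\le\zeta\le100\}.$$
Each $\varphi$ is convex. It is nondecreasing during every move, its values at the end of one stage and the start of the next agree, and it tends uniformly to $\varphi_\infty$. Thus the compact convex sets $C$ decrease continuously to
$$\Omega=\{(\xi,\zeta):\varphi_\infty(\xi)\le\zeta\le100\}.$$
Let $K$ be a ball centred at $0$ that contains them all.

*Third, we show that the following function is a barrier for $C$:*
$$V(\xi,\zeta)=\zeta-\varphi(\xi)+\frac{\varrho^2}{100}\bigl(\ell-\Psi(\xi)\bigr)=\zeta-\varphi_\infty(\xi)+h+\frac{\varrho^2\ell}{100}.\tag{3.3}$$
It suffices to show that, along any trajectory on $C$, $\dot V<0$ at almost every time at which $|V|\le\varrho^2/800$. At such times $\Psi(\xi)>0$, $|\xi|\le5$ and $\zeta<100$.

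If $\zeta>\varphi(\xi)$, the velocity is $-G=(\xi,-1)$, and
$$\dot V=-1-|\xi|^2-\kappa\langle\nabla f,\xi\rangle<0 .$$

Now consider the times at which $\zeta=\varphi(\xi)$, and put $p=\nabla\varphi(\xi)$. At almost all of them, $\dot\zeta=\langle p,\dot\xi\rangle$ and $\nu$ is a multiple of $(p,-1)$. Eliminating that multiple gives
$$\dot\xi=W(\xi-p)=W\Bigl(\frac{\varrho^2}{100}\nabla\Psi-\kappa\nabla f\Bigr),\qquad W=(I+pp^{\mathsf T})^{-1}.$$
Since $|p|\le6$, the eigenvalues of $W$ lie in $[1/37,1]$. We claim that
$$\langle\nabla\Psi,W\nabla f\rangle\le c\varrho|\nabla\Psi|,\tag{3.4}$$
where $c$ depends only on $f$.

For odd $j$, we have $d(\xi,\Gamma)\le5\varrho$, so $|\nabla f|\le c\varrho$ and (3.4) follows.

For even $j$, the point $\xi$ is within $\varrho$ of $[0,e_1]$, so $\nabla f=\chi'(\xi_1)e_1$. We may assume $1/3<\xi_1<2/3$, since otherwise $\nabla f=0$. The vertex bumps vanish there, so $\Psi$ is locally a nonnegative multiple of some $\beta_{[0,ae_1]}$. Hence $\partial_1\Psi\le0$. The vector $We_1=e_1-p_1p/(1+|p|^2)$ has positive first coordinate. Its other coordinates are $O(\varrho)$, because $|p_2|,|p_3|\le2\varrho$. This proves (3.4).

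At the times considered, $|\Psi-\ell|\le1/8$. By (3.2) and (3.4),
$$\langle\nabla\Psi,\dot\xi\rangle\ge\varrho|\nabla\Psi|\Bigl(\frac1{7400}-c\kappa\Bigr)>0,$$
provided $\kappa$ is small enough, independently of $j$. The first expression in (3.3) now gives $\dot V<0$.

*Fourth, we construct $T$.* Fix the parameters of the algorithm, and let $c_0$ be given by Lemma 2.3. Divide each stage into two phases, (a) and (b)–(d). When one phase passes to the next, $C$ is unchanged and, by (3.3), $V$ does not increase.

Apply Lemma 2.5 to each phase with $\theta=\varrho^2/400$. By (3.3), we can take its $\eta$ so small that, for $x=(\xi,\zeta)$,
$$d(x,C)\le\eta,\ \ V(x)\le\theta\quad\Longrightarrow\quad\Psi(\xi)>0,\ \ \zeta\le\varphi_\infty(\xi).\tag{3.5}$$
Sample each phase at finitely many instants, including both ends, and list the resulting data as $(C_k,V_k,\Psi_k,\eta_k)$, $k\ge1$. If the sampling is fine enough, then
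$$d_H(C_k,C_{k+1})\le\frac{\eta_{k+1}}{3c_0},\qquad V_{k+1}\le V_k+\frac{\eta_{k+1}}2.\tag{3.6}$$

For weights $0<\sigma_i\le2^{-i}$, define on $K$
$$T^{(k)}=I-\sum_{i\le k}\sigma_i(I-P_{C_i}),\qquad T=\lim_kT^{(k)} .$$
These are convex combinations of $I$ and projections, hence firmly nonexpansive self-mappings of $K$. For $u\in K$ and $y\in C_k$,
$$D\|u-T^{(k)}u\|\ge\langle u-T^{(k)}u,u-y\rangle\ge\sum_{i\le k}\sigma_i\,d(u,C_i)^2.\tag{3.7}$$
It follows that $F(T^{(k)})=C_k$ and $F(T)=\Omega$.

Let $\{x^k_n\}$ be the sequence generated with $T^{(k)}$. We choose $\sigma_k$ and increasing indices $N_k$ such that
$$\{x_n^k\}_{n\ge N_k}\text{ is an $\eta_k$-orbit on }C_k,\qquad V_k(x^k_{N_k})\le\eta_k,\tag{3.8}$$
and, for $k\ge2$,
$$\|x_n^k-x_n^{k-1}\|\le2^{-k}\qquad(n\le N_k).\tag{3.9}$$

Take $\sigma_1=1/2$. For the first set, $\Psi=4\beta_0$, $\varphi(0)<0$ and $\nabla\varphi(0)=0$. Since $T_r=P_K$, the sequence $\{x_n^1\}$ stays on the half-line $\xi=0$, $\zeta\le0$. The only point of $VI(G,C_1)$ on this half-line is $(0,\varphi(0))$, where $V_1<0$. Theorem 3.1(i) and Lemma 2.3 provide $N_1$.

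Suppose (3.8) holds for $k$. By Lemma 2.5, $V_k(x_n^k)\le0$ for all large $n$. Put $\theta'=\eta_{k+1}/c_0$. If $d(x,C_{k+1})\ge\theta'$ and $u=P_Kx$, then (3.6) gives $\|x-u\|\ge\theta'/3$ or $d(u,C_k)\ge\theta'/3$. By (3.7), condition (2.2) holds for $T^{(k+1)}$ and $\theta'$ with
$$b=\min\{\theta'/3,\ \sigma_k\theta'^2/(9D)\}.$$
This number does not depend on $\sigma_{k+1}$. By Lemma 2.3 we can therefore choose $N_{k+1}>N_k$ such that $V_k(x^k_{N_{k+1}})\le0$ and the first part of (3.8) holds for $k+1$, whatever $\sigma_{k+1}$ is.

For each fixed $n$, $x_n^{k+1}\to x_n^k$ as $\sigma_{k+1}\to0$. By (3.6), a sufficiently small $\sigma_{k+1}$ gives the second part of (3.8), and also (3.9). This completes the induction.

*Finally, we find the cluster points.* Let $x_n=(\xi_n,\zeta_n)=\lim_kx_n^k$ be the sequence generated with $T$. By (3.9), $\|x_n-x_n^k\|\le2^{-k}$ for $n\le N_{k+1}$. By (3.8) and Lemma 2.5, the conclusion of (3.5) holds for $x_n^k$ and $\Psi_k$ whenever $n\ge N_k$. Since cluster points lie in $\Omega$, they all satisfy $\zeta=\varphi_\infty(\xi)$.

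Let $k'$ and $k''$ be the first and last indices of an even stage $j$. For $N_{k'}\le n\le N_{k''}$, the point $\xi_n$ stays within $\varrho_j+2^{-k'}$ of $[0,e_1]$. It starts within that distance of $e_1$ and ends within that distance of $0$. Since $x_{n+1}-x_n\to0$, every point
$$\gamma(a)=(ae_1,\varphi_\infty(ae_1)),\qquad0\le a\le1,$$
is a cluster point. The curve $\gamma$ lies in $\Omega$, and $g(\gamma(a))=\kappa\chi(a)$. Hence $g(x_n)$ diverges, and $\gamma(a)\notin VI(G,\Omega)$ whenever $\chi'(a)>0$. □

In finite dimensions, Theorem 3.1(i) still gives $\liminf\Delta(x_n)=0$. In infinite dimensions even this can fail.

**Theorem 3.3.** *Let $H$ be separable and infinite-dimensional, and let $F=0$. There are a closed ball $K$, a continuous quadratic form $g$ and a point $x_1\in K$ with the following property. For each $\alpha\in(0,1)$ there is $\theta\in(0,1)$ such that, if*
$$\alpha_n=\alpha,\qquad0<\lambda_1\le\theta,\qquad(1-\theta)\lambda_n\le\lambda_{n+1}\le\lambda_n,\tag{3.10}$$
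*then for some nonexpansive $T\colon K\to K$ the sequence* (1.1) *satisfies $\Delta(x_n)\ge1$ for all $n$.*

Condition (3.10) covers small constant steps, and also $\lambda_n=(n+n_0)^{-a}$ with $0<a\le1$ and $n_0$ large.

*Proof.* Regard $X=L^2([1,2];\mathbf C)$ as a real Hilbert space, with variable $\omega$, and take $H=X\times X$. Let $K$ be the ball of radius $101$ centred at $0$, and put
$$g(\xi,\zeta)=\langle\xi,\zeta\rangle-50\|\zeta\|^2,\qquad G(\xi,\zeta)=(\zeta,\xi-100\zeta).$$
Let $U_t$ be multiplication by $e^{i\omega t}$. It is an isometry and commutes with $G$. Put $q=(i/\omega,1)$ and $x_n=U_{t_n}q$. For small $\lambda$, define $a(\lambda)$ by
$$U_{(1-\alpha)\lambda}q=\alpha q+(1-\alpha)(I-\lambda G)(q-a(\lambda)).$$
Then $a$ is smooth with values in $C([1,2];\mathbf C^2)$, and
$$a(0)=0,\qquad a'(0)=\nu:=-i\omega q-Gq=\bigl(0,\ 100-i(\omega+1/\omega)\bigr).$$
Put $a_n=U_{t_n}a(\lambda_n)$. The sequence $\{x_n\}\subset K$ satisfies (1.1) for every $T$ with $Tx_n=x_n-a_n$. We also prescribe $Ty=y$ on $Y=\{(\xi,0):\|\xi\|\le101\}$, and check that these prescriptions are nonexpansive. Implied constants depend only on $\alpha$.

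First, let $n<m$. Put $s=t_m-t_n$, $\sigma=\min\{1,s\}$ and $\mu=\lambda_n-\lambda_m$. Then $U_{-t_n}(x_n-x_m)=d$ and $U_{-t_n}(a_n-a_m)=A+B$, where
$$d=(I-U_s)q,\qquad A=a(\lambda_n)-a(\lambda_m),\qquad B=(I-U_s)a(\lambda_m).$$
We have $\|d\|=O(\sigma)$ and
$$\langle\nu,d\rangle=\int_1^2\bigl[100(1-\cos\omega s)+(\omega+1/\omega)\sin\omega s\bigr]d\omega\ge\sigma/2 .$$
For $s\le1$ this follows from $\sin\omega s\ge s/4$. For $s\ge1$ it follows from $\int_1^2\cos\omega s\,d\omega\le0.96$ and $\omega+1/\omega\le5/2$.

By (3.10), $0\le\mu\le\theta\sigma/(1-\alpha)$. Also $A=\mu(\nu+O(\theta))$. For small $\theta$ we obtain
$$\langle A,d\rangle\ge\mu\sigma/4\ge\|A\|^2 .$$
Pointwise in $\omega$ we have $\operatorname{Re}(\nu\cdot\bar q)=100$, so $|a(\lambda_m)|^2\le\operatorname{Re}(a(\lambda_m)\cdot\bar q)$ for small $\theta$. Multiplying by $|1-e^{i\omega s}|^2$ and integrating gives $\|B\|^2\le\langle B,d\rangle$. Hence $\|A+B\|^2\le2\langle A+B,d\rangle$, that is,
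$$\|(x_n-a_n)-(x_m-a_m)\|\le\|x_n-x_m\| .$$

Second, let $y\in Y$. The first component of $\nu$ vanishes, so for small $\theta$
$$\langle a_n,x_n-y\rangle=\lambda_n(100+O(\theta))\ge\|a_n\|^2 .$$
Thus $\|x_n-a_n-y\|\le\|x_n-y\|$.

By the Kirszbraun–Valentine theorem, a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. The prescribed values lie in $K$, so composing the extension with $P_K$ gives $T$. Since $Y\subset\Omega$ and the first component of $Gx_n$ has norm $1$,
$$\Delta(x_n)\ge\langle Gq,q\rangle+101=1 .\qquad\square$$

We now turn to Algorithm 1.2, which needs no restriction on the dimension.

**Theorem 3.4.** *Under the assumptions of Section 1, let $H$ be any real Hilbert space. Algorithm 1.2 stops after at most $9\varepsilon^{-2}$ evaluations of $G$ and $490\varepsilon^{-5}$ evaluations of each of $T$ and $T_r$. Its output $x\in K$ satisfies*
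$$\|x-Tx\|\le\varepsilon D,\qquad\|x-T_rx\|\le\varepsilon D,\qquad\Delta(x)\le\varepsilon MD .$$

*Proof.* Put $R=TT_r$, $e(y)=y-T_ry$ and
$$\eta=D^2/m+2\lambda MD+\lambda^2M^2\le\varepsilon^2D^2/6 .$$
Define
$$Z=\bigl\{x\in K:\ \|x-Ry\|^2-\|x-y\|^2+\tfrac12\|e(y)\|^2\le2\eta\ \ \forall y\in K\bigr\}.$$
Each defining inequality is affine in $x$, so $Z$ is convex. For $x\in Z$, the choice $y=x$ and the Cauchy–Schwarz inequality give
$$\|x-Rx\|+\|e(x)\|\le\sqrt{6\eta}\le\varepsilon D .$$
Since $\|Rx-Tx\|\le\|e(x)\|$, both residual bounds hold on $Z$.

First, we study one block (1.2), with $\|v\|\le M$. Write $s=s(x,v)$ and $e_j=e(z_j-\lambda v)$. By Lemma 2.1, for all $y\in K$,
$$\|z_{j+1}-Ry\|^2\le\|z_j-y\|^2-2\lambda\langle v,z_j-y\rangle+\lambda^2M^2-\|e_j-e(y)\|^2.\tag{3.11}$$
If $y\in\Omega$, then $Ry=y$ and $e(y)=0$. Averaging over $0\le j<m$ gives
$$2\lambda\langle v,s-y\rangle+\frac1m\sum_j\|e_j\|^2\le\frac{D^2}m+\lambda^2M^2 .$$
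Consequently $\frac1m\sum_j\|e_j\|^2\le\eta$, and
$$\langle v,s-y\rangle\le\frac{D^2}{2\lambda m}+\frac{\lambda M^2}2\le\frac{\varepsilon MD}2\qquad\forall y\in\Omega.\tag{3.12}$$

Second, let $y\in K$ be arbitrary. We have $\|e_j-e(y)\|^2\ge\frac12\|e(y)\|^2-\|e_j\|^2$ and
$$\sum_j\|z_j-Ry\|^2\le D^2+\sum_j\|z_{j+1}-Ry\|^2 .$$
Averaging (3.11) therefore gives
$$\frac1m\sum_j\bigl(\|z_j-Ry\|^2-\|z_j-y\|^2\bigr)+\tfrac12\|e(y)\|^2\le2\eta .$$
The summand is affine in $z_j$, so $s\in Z$. Thus $x_1$ and all $y_n$ lie in $Z$. By convexity, so do all $x_n$.

Third, if the algorithm does not stop at $x_n$, then
$$g(x_{n+1})\le g(x_n)-\frac\varepsilon2\langle Gx_n,x_n-y_n\rangle+\frac{L\varepsilon^2D^2}8<g(x_n)-\frac{\varepsilon^2MD}8 .$$
The oscillation of $g$ on $K$ is at most $MD$, so there are at most $8\varepsilon^{-2}$ such steps. Hence at most $9\varepsilon^{-2}$ gradients and $10\varepsilon^{-2}$ blocks are used, and each block has length $m\le49\varepsilon^{-3}$. When the algorithm stops, adding the stopping inequality to (3.12) gives $\Delta(x_n)\le\varepsilon MD$. □

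Recall that $G$ is of class $(S_+)$ if $p_j\rightharpoonup p$ and $\limsup\langle Gp_j,p_j-p\rangle\le0$ imply $p_j\to p$. This is automatic in finite dimensions. It also holds when $G$ is the sum of a strongly monotone operator and a compact one.

**Corollary 3.5.** *In Theorem 3.4, let $G$ be of class $(S_+)$, and let $p_j$ be the outputs for tolerances $\varepsilon_j\to0$. Then $\{p_j\}$ is relatively compact, and all its cluster points belong to $VI(G,\Omega)$.*

*Proof.* Every subsequence has a further subsequence converging weakly to some $p$. The residual bounds and the demiclosedness of $I-T$ and $I-T_r$ [10] give $p\in\Omega$. Hence $\langle Gp_j,p_j-p\rangle\le\varepsilon_jMD$, and the convergence is strong. Passing to the limit in $\langle Gp_j,p_j-y\rangle\le\varepsilon_jMD$ for each $y\in\Omega$ gives $p\in VI(G,\Omega)$. □

*Remark 3.1.* Theorem 3.4 bounds the residuals and the gap. It does not bound $d(x,\Omega)$, and we do not claim that the exponent $5$ is optimal.
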